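# The eccentricity constant of iterated PCA subdivision is $d^{\Theta(d)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Szlam showed that the cells obtained by iterated PCA bisection of a bounded domain in $\mathbb R^d$ eventually have eccentricity at most $c_{PCA}(d)$, away from isolated exceptional pieces of dimension $d-2$. His constant is super-exponential in $d$, and he suggested that the truth is polynomial. We show that the best constant in this statement is $\exp(\Theta(d\log d))$.

**Keywords:** PCA trees, recursive bisection, eccentricity, convex cones.

## 1 Introduction and results

A common way to cluster data is to cut it through its centroid, perpendicular to its direction of largest variance, and then repeat on each half [3]. The decay of the cell diameters is studied in [8]. Here we are concerned with the shapes of the cells when the data is Lebesgue measure on a bounded open set $A\subset\mathbb R^d$.

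A *PCA half-space* of a measure is a closed half-space whose boundary contains the centroid and is normal to a top eigenvector of the covariance matrix. It is *strict* if the top eigenvalue is simple. A *branch* is a sequence of cells, each obtained by intersecting the previous one with one of its PCA half-spaces. A finite strict branch depends continuously on the initial convex body. Points on a cut go to the side selected by the sign of the eigenvector, which is left free, as in [7]. Write $U_n(x)$ for the closure of the cell of $x$ at level $n$. The *eccentricity* $e(U)$ is the ratio of the largest to the smallest eigenvalue of the covariance of $U$.

Szlam [7, Proposition 1.1 and Remark 1] proved that there is a constant depending only on $d$ that bounds $\limsup_n e(U_n(x))$, except on a union of isolated flat pieces of dimension $d-2$. Isolated means locally finite in $A$. Let $c_{PCA}(d)$ be the infimum of the constants with this property. His bound is super-exponential. He suggested that the correct one is polynomial in $d$, and asked for the best constant [7, Remark 4 and Question 1]. We prove that, for an absolute $c>0$ and all large $d$,

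$$d^{\,cd}\le c_{PCA}(d)\le(2d+3)^{2d+4}.\tag{1}$$

Call a cone $C$ *$\alpha$-thin* if there is a unit vector $w$ with $|\langle w,\xi\rangle|\le\alpha|\xi|$ on $C$. Below, $c$ denotes positive absolute constants.

**Proposition 1.1.** *For all large $d$ there are a convex polytope $D\subset\mathbb R^d$, a finite strict branch of $D$, and an interior point $x$ of $D$ lying in the last cell, with the following property. The cuts through $x$ have linearly independent normals, and their half-spaces intersect in $x+C$, where $C$ is $d^{-cd}$-thin.*

**Proposition 1.2.** *For all large $d$ there are a bounded connected open set $A\subset\mathbb R^d$, a point $o\in A$, and a choice of eigenvector signs such that, however ties are broken, the set*
$$\{x\in A:\ \liminf_n e(U_n(x))\ge d^{\,cd}\}$$
*cannot be covered by finitely many hyperplanes in any neighborhood of $o$.*

**Proposition 1.3.** $c_{PCA}(d)\le(2d+3)^{2d+4}$.

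Some remarks:

1. The lower bound is the new result. We know of no published lower bound for $c_{PCA}(d)$ that grows with $d$. Proposition 1.3 is an explicit form of Szlam's theorem, and rests on his observation that a cell is thick across its newest facet.
2. The points in Proposition 1.2 that we construct lie on cuts and form a null set. We prove nothing about almost every point, or about 2-means.
3. Longest-edge bisection can degenerate in a fixed dimension [1, 6]. Szlam's theorem rules this out for PCA at nonexceptional points, so our examples must exploit the dimension.

We use one inequality of Kannan, Lovász and Simonovits [5, Theorem 4.1]. If a convex body $K\subset\mathbb R^d$ has centroid $\bar\xi$ and standard deviation $\mathrm{sd}_u$ in a unit direction $u$, then

$$\mathrm{sd}_u\le\max_{\xi\in K}\langle u,\xi-\bar\xi\rangle\le(d+1)\,\mathrm{sd}_u.\tag{2}$$

In particular $\operatorname{diam}K\le2(d+1)\max_u\mathrm{sd}_u$. Hence

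$$x\in K\subset x+C\ \text{ with $C$ $\alpha$-thin}\quad\Longrightarrow\quad e(K)\ge(2(d+1)\alpha)^{-2}.\tag{3}$$

## 2 Proof of proposition 1.1

We work in $\mathbb R^N$ with $N=d-1$. The last coordinate is added in Lemma 2.2.

Near the apex of a narrow cone, PCA keeps slicing off the base. We let the cone widen very slowly as the apex is approached, so that scale plays the role of time. Very thin extra coordinates let us move mass around the cross-section. When this mass is stretched to a critical length, PCA cuts through the apex instead. We first show that such cuts can be prescribed, and then find a sequence of them which makes the cone thinner by a power of the dimension for every two coordinates used.

### Cuts near an apex

Let $C$ be a proper cone (closed, convex, pointed, with interior). Give it a continuous density that is positive off the apex and homogeneous of degree $\gamma\ge0$, and put $L=N+\gamma$. For a unit vector $v$ positive on $C\setminus\{0\}$, let $C[v]=\{\xi\in C:\langle v,\xi\rangle\le1\}$.

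A random point of this pyramid is $\rho(v+Y)$, where $Y\perp v$ and $\rho$ is independent of $Y$ with density $L\rho^{L-1}$ on $[0,1]$. Put $b=\mathbb EY$ and $S=(L+1)^2\operatorname{Cov}Y$. The centroid of $C[v]$ is $\frac L{L+1}(v+b)$, and its covariance is a multiple of

$$(v+b)(v+b)^T+S.\tag{4}$$

Exactly one $v$ has $b=0$. Indeed, such unit vectors are the critical points of $\log\int_Ce^{-\langle v,\xi\rangle}+\frac L2|v|^2$, where the integral, taken against the density, is a weighted characteristic function of the cone [9]. This function is strictly convex on the interior of the dual cone and tends to infinity at the boundary and at infinity.

We call this $v$ the *axis* of $C$, and let $\tau(C)=\|S\|$ at the axis. Both depend continuously on the cone and the density. At the axis, (4) gives two facts:

- If $\tau\le1$, the cut parallel to the base is a PCA cut and leaves $\frac L{L+1}C[v]$.
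- If $\tau=1$, the hyperplane through the apex normal to a top eigenvector of $S$ is also a PCA cut.

**Lemma 2.1.** *There is an absolute $\delta_0>0$ with the following property. Suppose $L>1/\delta_0$, $\max|Y|<\delta_0$, $L|b|<2$ and $\|S\|<0.27$. Then the branch of $C[v]$ that follows the apex is strict and consists of multiples of pyramids $C[v_t]$, where $v_t$ tends to the axis.*

*Proof.* Assume only $\max|Y|\le20\delta_0$, $L|b|\le2$ and $\|S\|\le0.3$. The top eigenvalue $\mu\ge1$ of (4) is simple. Its eigenvector is $v+a$ with $a=\mu(\mu-S)^{-1}b$, so $|a-b|\le\frac37|b|$.

Put $\omega=\delta_0L|b|$, so that $|\langle a,Y\rangle|=O(\omega/L)$. The cut $\langle v+a,\xi\rangle=\frac L{L+1}(1+\langle a,b\rangle)$ therefore misses the base and leaves a pyramid. The law of its base is obtained by reweighting $Y$ by $(1+\langle a,Y\rangle)^{-L}=1+O(\omega)$ and applying a $(1+O(\omega))$-Lipschitz central projection. Thus $\|S'\|\le(1+O(\omega))\|S\|$.

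The new centroid lies on the ray through $v+\tilde b$, where $\tilde b$ is the mean of $Y$ under the weight $(1+\langle a,Y\rangle)^{-L-1}$. By Cauchy–Schwarz, $|\tilde b-b|=O(\omega/L)=O(\delta_0|b|)$. Hence $|b'|\le(\frac37+O(\delta_0))|b|\le|b|/2$.

On iterating, the numbers $\omega$ sum to at most $4\delta_0$ and the numbers $|a|$ to at most $6\delta_0$. So the weaker assumptions persist, $v_t$ converges, and $b\to0$. $\square$

A *schedule* consists of a continuous increasing family of closed convex cones $\Gamma_\sigma$, times $0=\sigma_0<\dots<\sigma_{J+1}$, and half-spaces $H_1,\dots,H_J$ whose boundaries contain the origin. Put $B_j=H_1\cap\dots\cap H_j$. For $\sigma_j\le\sigma\le\sigma_{j+1}$ call $B_j\cap\Gamma_\sigma$ the *current cone*. For the uniform density we require:

- **(a)** The current cones are proper, and one linear form is positive on all of them off the apex. They have $\tau<1$, except for the cones $B_{j-1}\cap\Gamma_{\sigma_j}$ with $1\le j\le J$.
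- **(b)** For $B_{j-1}\cap\Gamma_{\sigma_j}$, the top eigenvalue of $S$ is simple and its eigenvector is normal to $\partial H_j$. Also $\tau(B_{j-1}\cap\Gamma_\sigma)>1$ for $\sigma$ slightly larger than $\sigma_j$.
- **(c)** The cone $B_j\cap\Gamma_{\sigma_j}$ satisfies the hypotheses of Lemma 2.1, with $v$ the axis of $B_{j-1}\cap\Gamma_{\sigma_j}$.

The next lemma turns a schedule into a branch. Convex bodies whose sections near a boundary point run through prescribed shapes also appear in [4].

**Lemma 2.2.** *Given a schedule, there is an open cone $\Gamma^\circ\supset B_J\cap\operatorname{int}\Gamma_{\sigma_{J+1}}$ such that the following holds for every $\varepsilon>0$. Some convex body in $\mathbb R^{N+1}$ contains $\Gamma^\circ\times\{0\}$ in its interior near the origin, and has a finite strict branch with half-spaces of the form $H\times\mathbb R$. Of these, $J$ have the origin on their boundary and normals within $\varepsilon$ of those of $H_1,\dots,H_J$. The others contain the origin in their interiors.*

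*Proof.* By (a), the current cones lie, apart from the apex, in the interior of a round cone $\Omega=\{\langle z,\xi\rangle\ge2\delta|\xi|\}$. Replace $\Gamma_\sigma$ by $\Gamma_\sigma\cap\Omega$, and let $\Gamma^\circ$ be the interior of the last cone. For $0<\gamma<1$ the function
$$\psi(\xi)=\big(\langle z,\xi\rangle^2-\delta^2|\xi|^2\big)^{\gamma/2}$$
has negative definite Hessian on $\Omega\setminus\{0\}$. Use it as the density.

Inductively redefine $\sigma_j$ as the first time $\tau=1$, and $H_j$ by the corresponding eigenvector. By (a) and (b), the new times and half-spaces tend to the old ones as $\gamma\to0$, and (c) persists. Fix a small $\gamma$.

Consider the following *model pairs*, each a pyramid together with one of its PCA half-spaces for $\psi$:

- the pyramid at the axis of a current cone, with the cut parallel to its base;
- the same pyramid at time $\sigma_j$, with $H_j$;
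- the pyramids and cuts that Lemma 2.1 produces from (c).

They form a compact family.

*An approximate branch.* Take a fine partition $0=s_0<\dots<s_q=\sigma_{J+1}$ containing all the $\sigma_j$. Take an interior vector $\xi_0$ of $\Gamma_0$ and numbers $1\gg e_0\gg\dots\gg e_{q-1}>e_q=0$. With $v_0$ the axis of $\Gamma_0$, set
$$K_0=\{\langle v_0,\xi\rangle\le1\}\cap\bigcap_l(\Gamma_{s_l}-e_l\xi_0).$$
On bounded sets, $K_0/h$ is close to $\Gamma_{s_l}$ when $e_{l-1}\gg h\gg e_l$. While $h$ passes $e_l$, it lies between $\Gamma_{s_l}$ and a small translate of $\Gamma_{s_{l+1}}$.

Cut $K_0$ repeatedly, normal to the axis of the current cone at time $s_l$, reducing the height $h$ by the factor $L/(L+1)$ each time. Switch to the next axis when $h$ passes $e_l$. For a fine partition the new cut still misses the old base. If $s_l=\sigma_j$, then within the range $e_{l-1}\gg h\gg e_l$ insert $H_j$, followed by the cuts of Lemma 2.1 until the normal is close to the new axis.

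This gives a finite sequence $K_{t+1}=K_t\cap G_t$ and scales $h_t$. All the pairs $(K_t,G_t)/h_t$ are as close to model pairs as we wish, uniformly in $t$.

*Making it exact.* Move the measure of the model pair by a small rigid motion, and stretch it slightly across the cut. We obtain a list $M_t$ of moments of order at most two for which $G_t$ is a strict PCA half-space. At scale $h_t$, the difference $E_t$ between $M_t$ and the moments of $\psi$ on $K_t$ is uniformly small. Put $E_t=0$ for the last cell.

Each set $(K_t\setminus K_{t+1})/h_t$ contains a ball of fixed radius, bounded away from the origin. Choose a smooth $\phi_t$ supported in this ball and small in $C^2$, such that $h_t^\gamma\phi_t(\xi/h_t)$ has moments $E_t-E_{t+1}$. The supports are disjoint and $\psi$ is homogeneous, so
$$\tilde\psi=\psi+\sum_th_t^\gamma\phi_t(\cdot/h_t)$$
is still concave and positive. By telescoping, its moments on $K_t$ are exactly $M_t$.

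Finally take the body $\{(\xi,y):\xi\in K_0,\ |y|\le\eta\tilde\psi(\xi)\}$. In every cell, $y$ is uncorrelated with $\xi$. For small $\eta$ its variance is below all the top eigenvalues. $\square$

### Steering the cross-section

Put $\theta=1/N$, $k=\lfloor N/50\rfloor$ and $m=20k$, and let $i_0$ be a large absolute constant. From now on, $o(1)$ denotes a quantity that is uniformly small when first $i_0$ and then $N$ are taken large.

Our cones come from an orthogonal splitting $\mathbb R^N=\mathbb Rz\oplus V\oplus X\oplus F$, with $|z|=1$ and $n=\dim V$. We take a convex body $G\subset V$ inside the ball of radius $20\ell$ about $0$. For each coordinate $\chi_l$ of $F$ we take a positive concave function $f_l$ on $G$. Set

$$\Gamma=\{t(z+p)+\zeta+\chi:\ t\ge0,\ p\in G,\ \zeta\in X,\ |\chi_l|\le c_l\,t\,f_l(p)\}.\tag{5}$$

One of the $f_l$ is called $f$, $m$ of them equal a function $g$, $m$ equal a function $h$, and the remaining *spare* ones equal $1$. There are two phases.

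- In the *initial phase*, $X=0$, $n=i_0$ and $\ell=n^{1/4}\theta$. We put $i=1$ in the formulas.
- In the *main phase*, $n\le3$, $i_0\le i\le k$ and $\ell=i^{3/4}\theta\le i^{-1/4}$. Let $x$ be the first coordinate of $V$. A set of $i$ of the half-spaces chosen so far, the *chain*, has intersection $\{x\ge0,\ \zeta\in x\Delta\}$. Here $\Delta$ is a simplex in the $(i-1)$-dimensional space $X$, and
$$\Delta\text{ has centroid }0,\qquad\Delta\subset B(0,2),\qquad\|\operatorname{Cov}\Delta\|\le4/i^2.\tag{6}$$

In both phases, every other half-space is redundant or depends only on $\mathbb Rz\oplus V$.

Let $P$ be the part of $G$ allowed by the half-spaces. On $P$ put $W_0=x^{i-1}fg^m$ and $W=W_0h^m$. Given the component in $\mathbb Rz\oplus V$, both $\zeta$ and $\chi$ have mean zero. So the axis is parallel to $z+p_v$ for some $p_v\in P$, and $S$ is block diagonal.

The $X$ block is $O(i^{-1/2})$ by (6). We keep $c_lf_l\le\theta^2$, so the $F$ block and $\max|Y|$ are $o(1)$. The remaining block comes from the probability density proportional to

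$$W(p)\,(1+\langle p_v,p\rangle)^{-N}\quad\text{on }P,\tag{7}$$

carried to the base by a central projection whose derivative is within $O(\ell)$ of the inclusion. The second factor in (7) has logarithmic gradient $O(N\ell)$.

The constants $c_l$ affect only the $F$ block, so we choose them last. The set $G$ will only grow, and each $f_l$ will be Lipschitz in time and bounded below. If $c_l$ grows at a large enough exponential rate, the cones (5) therefore increase. A spare coordinate may be moved from $F$ to $V$. We normalize its constant to equal $\theta^2$ at that moment.

**Lemma 2.3.** *If the set $\{W\ge\max W/e\}$ has diameter at most $\delta=o(\theta/n)$, then $\tau=o(1)$. This remains true if $W$ is multiplied by a function with logarithmic gradient $O(N\ell)$.*

*Proof.* Along a ray from a maximum point $p_0$, the function $\log W$ is concave and nonincreasing. Beyond distance $\delta$ its slope is at most $-1/\delta$. The other factors have logarithmic slope $O(N\ell)\le1/(2\delta)$. So the radial density is $t^{n-1}e^{-t/2\delta}$ times a function that is within a factor $e$ of a nonincreasing one. Hence $\mathbb E|p-p_0|^2=O(n^2\delta^2)=o(\theta^2)$. $\square$

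We will usually take
$$h(p)=1-\operatorname{dist}(p,I)/R,\qquad R=100\ell,$$
where $I$ is a point or a segment. We say the cone is *pinned* if $I=\{q\}$ with $q\in P$ and $W_0(q)>\max W_0/e$. The set in Lemma 2.3 then has diameter at most $4R/m=O(\ell\theta)$, so $\tau=o(1)$. Two kinds of moves keep $\tau$ small.

- We can enlarge $G$, or change $f$ and $g$ by linear interpolation, while staying pinned. The admissible points $q$ form a convex set with interior, and its interior points stay admissible at nearby times. So $q$ can follow a piecewise linear path.
- If $W_0$ itself satisfies the hypothesis of Lemma 2.3, we can interpolate between $h=1$ and a pin at a maximum point of $W_0$.

The next lemma makes one cut. Put $\epsilon=n^2\ell$ in the initial phase and $\epsilon=i^{-1/4}$ in the main phase.

**Lemma 2.4.** *Suppose $n\ge2$ and the cone is pinned with $f=g=1$. Let $p\in P$ and let $u\in V$ be a unit vector. Let $\varphi$ be an affine function, possibly zero, that vanishes on the line $p+\mathbb Ru$ and has $|\nabla\varphi|\le2$. Suppose $P\subset\{\varphi\le0\}$, and that these two sets agree within distance $\theta/n$ of $p+[-2\theta,2\theta]u$. In the main phase suppose also that*

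$$x(p)\ge i^{2/3}\theta\qquad\text{and}\qquad x-\varphi\le10\,x(p)\ \text{ on }G.\tag{8}$$

*Then the schedule can be continued by one cut, with either side kept, ending pinned with $f=g=1$. In $V$, the cut has unit normal $u+O(n\ell)$ and passes within $O(\epsilon\theta)$ of $p$.*

*Proof.* Put $x_0=x(p)$ and $\kappa=(i-1)/m\le1/20$. Interpolate to
$$f=1-|\cdot|^2,\qquad g=1+\kappa\,\frac{\varphi-x+x_0}{x_0}.$$
By (8), $g\ge1/2$ on $G$. In the initial phase, read $g$ and all factors with exponent $i-1$ as $1$. Since $\log(1+t)\le t$,
$$x^{i-1}g^m\le x_0^{i-1}e^{(i-1)\varphi/x_0}\quad\text{on }P.$$
Equality holds at $p$. Within $3\theta$ of $p$, the ratio of the two sides is $1-O(i\theta^2/x_0^2)=1-O(\epsilon)$. So we may move the pin to $p$. We then open it to the segment $I=p+[-a,a]u$, with $a$ increasing from $0$.

*The shape of the mass.* Put $\delta=\operatorname{dist}(\cdot,I)$ and $t=\langle u,\cdot-p\rangle$. First consider the model density $\mathbf 1_{\varphi\le0}\,e^{(i-1)\varphi/x_0}h_+^m$ on all of $V$. On each ray normal to $I$, including those from its endpoints, this is $e^{-m\delta/R}$ times a nonincreasing function. Thus $\delta$ is dominated by a Gamma variable of shape $n$ and rate $m/R$, and

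$$\mathbb E\delta^2=O\big((n\ell\theta)^2\big).\tag{9}$$

The density of $t$ is even, log-concave and constant on $[-a,a]$. Given $|t|>a$, the mean of $|t|-a$ is $O(n\ell\theta)$. Hence $\Pr(|t|>a)=O(n\ell\theta/a)$.

Suitably scaled, the density (7) is at most $(1+O(\epsilon))e^{O(N\ell\delta)}$ times the model. It is at least $1-O(\epsilon)$ times the model where $\delta\le\theta/n$. Since $N\ell=O(\ell^2)\,m/R$, estimate (9) holds for (7) as well. Moreover, for $\theta/2\le a\le2\theta$, the law of $t$ is within $O(\epsilon)$ in total variation of the uniform law on $[-a,a]$.

*The cut.* The relevant block of $S$ is therefore $(N+1)^2\operatorname{Var}(t)\,uu^T+O(n\ell)$. For $a\le\theta/2$ its norm is at most $1/4+o(1)$. For larger $a$, the bound $|t|\le a+\delta$ gives $\operatorname{Var}t=a^2/3+O(\epsilon\theta^2)$.

So $\tau$ first reaches $1$ at $a=(\sqrt3+o(1))\theta$. At that moment the top eigenvalue is simple, with eigenvector $u'=u+O(n\ell)$. Make this cut. It passes through $p_v$, which is the mean of (7) with $N+1$ in place of $N$, so $p_v=p+O(\epsilon\theta)$. On either half, $t$ is nearly uniform on an interval of length $a$. Thus $\|S\|\le1/4+o(1)$ and $N|b|\le\sqrt3/2+o(1)$, which gives (c).

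*Condition (b).* On the uncut base, let $Q$ be $\langle u',Y\rangle^2$ minus its $L^2$ projection on the affine functions, and regard $Q$ as a smooth function on $G$. Replace $f$ by $(1+\lambda Q)f$, which is concave for small $\lambda>0$. For the uncut cone this preserves the axis and increases the variance along $u'$. Then return $\lambda$ to $0$.

*Closing the segment.* Shrink $I$ to its endpoint in the kept half. That half always carries at least a third of the mass of (7) on the uncut $P$, so (9) holds on it. There $t$ is, up to an error $o(\theta)$ in $L^2$, confined to an interval of length $a$. Hence $\tau\le3/4+o(1)$ throughout. We end pinned, and interpolate $f$ and $g$ back to $1$. $\square$

### Building the chain

Say that the schedule is in *state $(i,\alpha)$* if the following hold:

- We are in the main phase with $n=1$, $G=[-10\ell,\ell]$ and all $f_l=1$.
- Every half-space outside the chain contains the current cone, minus its apex, in its interior.
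- For some unit vector $w$, $|\langle w,\xi\rangle|\le\alpha x$ on the intersection of the chain.

To return to such a state we *recenter*. Suppose a new chain projects to a simplicial cone in $V$ with vertex $q$, and put $z'=(z+q)/|z+q|$. Its intersection is $\mathbb Rz'\oplus C'\oplus F$, where $C'$ is a proper simplicial cone in the orthogonal complement of $\mathbb Rz'\oplus F$. Let $e'$ be the axis of $C'$, which again lies in $\mathbb Rz\oplus V$. With $x'=\langle e',\cdot\rangle$ we have $C'=\{x'\ge0,\ \zeta'\in x'\Delta'\}$, where $\Delta'$ has centroid $0$. Recentering to a length $\ell'$ has four steps:

1. Enlarge $G$ to $\{|p|\le20\ell:\ -10\ell'\le x'(z+p)/\langle z',z+p\rangle\le\ell'\}$. In both uses below, $P$ then becomes a simplex inside the open ball.
2. Interpolate $h$ to $1$.
3. Interpolate every $f_l$ from $1$ to $\langle z',z+p\rangle$. This contributes a factor with logarithmic gradient $O(N\ell)$.
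4. Gradually drop the restriction $|p|\le20\ell$, which does not change the current cone.

We arrive at a cone (5) for $z'$, with $V=\mathbb Re'$, $G=[-10\ell',\ell']$ and all $f_l=1$.

**Lemma 2.5.** *A schedule can reach state $(i_0,1)$.*

*Proof.* In the initial phase, take a regular simplex in $V$ with a vertex at $0$, axis $e$ and height $\ell/2$. Start pinned, with $G=\{|p|\le5\ell,\ \langle e,p\rangle\le0.9\ell\}$.

For each of the $n$ facets through $0$, apply Lemma 2.4 with $p$ its centroid, $u$ its normal and $\varphi=0$. The segment $p+[-2\theta,2\theta]u$ stays at distance at least $(\ell/2-2\theta)/n\ge2\theta/n$ from the other facet hyperplanes. With $n$ fixed and $N\to\infty$, the errors in the normals tend to zero, as do the errors in position divided by $\theta$. So the hypotheses hold at each step.

These $n$ cuts form the chain. The base of a regular simplex of height $1$ has radius less than $1$ and covariance $(n+1)^{-2}$ times the identity. Hence (6) holds for large $N$.

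Recenter to $\ell'=\ell$, with the pin at the centroid $\bar p$ of $P$ during step 2. A radially decreasing weight cannot increase $\mathbb E|p-\bar p|^2$, and the other factors are $1+o(1)$. This moment therefore stays $O(\ell^2/n)=o(\theta^2)$, and $\tau=o(1)$.

Finally enlarge the new $G$ to its main-phase size, using Lemma 2.3, and take $w=e'$. $\square$

The next lemma is the source of the growth. The weight $x^{i-1}$ pushes the mass toward large $x$. By (8), we can cut at small $x$ only with the support of an earlier cut. We therefore descend a staircase of cuts, each supported by the one before, and then make the whole staircase redundant.

**Lemma 2.6.** *If $i+2\le k$, a schedule in state $(i,\alpha)$ can be continued to state $(i+2,\,4i^{-1/16}\alpha)$.*

*Proof.* Let $T$ be the largest power of $2$ not exceeding $i^{1/16}$, and put $r=\ell/T\ge i^{11/16}\theta$. Move two spare coordinates to $V$ and switch on a pin. Write points of $V$ as $(x,s,y)$, with $s$ shifted so that the origin of $V$ is $(0,2\ell,0)$. Enlarge $G$ to
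$$G_1=\{-10\ell\le x\le\ell,\ \ \max(x,0)\le s\le3\ell,\ \ |y|\le2r\}.$$

Make the first two cuts of the table for each of $\lambda=\ell/2,\ell/4,\dots,2r$ in turn, and then make the third. Next enlarge $G$ to
$$G_2=\{-10\ell\le x\le\ell,\ \ -1.9\ell\le s\le3\ell,\ \ |y|\le2r\}$$
and make the fourth.

| half-space kept | $p$ | $\varphi$ | bound for $x-\varphi$ on $G$ |
|---|---|---|---|
| $x\le\lambda$ | $(\lambda,4\lambda,0)$ | $s-4\lambda$, or $0$ if $\lambda=\ell/2$ | $4\lambda$ |
| $s\le2\lambda$ | $(\lambda,2\lambda,0)$ | $x-\lambda$ | $\lambda$ |
| $x\le y$ | $(r,4r,r)$ | $s-4r$ | $4r$ |
| $x+y\le-2.5(s+\ell)/T$ | $(r,-1.8\ell,r)$ | $x-y$ | $2r$ |

For each cut after the first, $\varphi$ defines the preceding cut, the point $p$ lies on that cut, and the two cuts are perpendicular. Each $p$ is at distance at least $r/2$ from the rest of the boundary of $P$. The last column gives (8), with room to spare.

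The actual cuts differ slightly from those in the table. We apply Lemma 2.4 with $\varphi$ defining the actual preceding cut, and with $p$ and $u$ obtained by projecting the listed point and normal onto it. The error in each normal is then at most twice the previous error plus $O(\ell)$. There are $2\log_2T$ cuts, so all errors in normals are $O(T^2\ell)=O(T^{-2})$.

The projection moves $p$ perpendicular to $u$, so errors in position do not accumulate. Thus, on the ball $|p|\le20\ell$, each defining affine function is within $o(r)$ of the listed one, and the hypotheses of Lemma 2.4 remain valid.

Add the last two half-spaces to the chain. In the coordinates $(x/r,s/\ell,y/r)$, the projection of the new chain to $V$ is an $o(1)$ perturbation of the simplicial cone
$$0\le x\le y,\qquad x+y\le-2.5(s+\ell)/T.$$
Its vertex is $q=(0,-\ell+o(\ell),o(r))$, and its edges are within angle $O(1/T)$ of the direction of decreasing $s$. The same is then true of $e'$. Checking on the edges gives

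$$x\le1.3\,x'/T\quad\text{on the intersection of the new chain.}\tag{10}$$

Recenter to $\ell'=(i+2)^{3/4}\theta=(1+o(1))\ell$. Step 1 is an enlargement, because $x'(z+p)/\langle z',z+p\rangle=-s-\ell+o(\ell)$ on $G_2$.

On the resulting simplex, $x\le1.4r$ and $s\le-0.9\ell$. So all the staircase inequalities hold strictly. The older half-spaces outside the chain also hold strictly, because $x<\ell$ there.

The function $x$ vanishes on a facet of this simplex, so the set $\{W_0\ge\max W_0/e\}$ has diameter $O(\ell/i)=o(\theta)$. Lemma 2.3 therefore covers steps 2 and 3.

It remains to check (6). The simplex $\Delta'$ has diameter $O(1/T)$. Its projection along $X$ is a triangle whose barycentric coordinates have the Dirichlet$(i,1,1)$ law, which gives covariance $O(T^{-2}i^{-2})$. The $X$ block is $\mathbb Ex^2\cdot\operatorname{Cov}\Delta=O(T^{-2}i^{-2})$.

Finally, (10) multiplies $\alpha$ by $1.3/T\le4i^{-1/16}$. $\square$

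*Proof of Proposition 1.1.* Apply Lemma 2.5, and then Lemma 2.6 as long as possible. About $k/4$ of the steps have $i\ge k/2$, so we end with $\alpha\le d^{-cd}$.

A point of (5) with $\langle z,\xi\rangle>0$ also has $\langle z',\xi\rangle>0$ after recentering. So the final $z$ supplies the linear form in (a), and we have a schedule. The ray through this $z$ is interior to the last $\Gamma$, lies on all the chain hyperplanes, and is strictly inside the other half-spaces.

Apply Lemma 2.2 with small $\varepsilon$. The chain normals remain independent, their cone is $2\alpha$-thin, and a nearby ray has the same incidences. Choose $x$ on that ray near the origin. All these properties survive, with $3\alpha$ and a nearby $x$, when the body is replaced by a sufficiently close polytope. $\square$

## 3 Proof of proposition 1.2

The thin cone of Proposition 1.1 sits along a single flat, which could be placed in the exceptional set. We now produce infinitely many such flats, with varying directions, accumulating at one point.

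Write $d=n+n'+2$ with $n'\in\{n+1,n+2\}$. Take $D\subset\mathbb R^n$ from Proposition 1.1, with centroid $0$. Let its branch have half-spaces $\langle v_j,x\rangle\le h_j$ and top eigenvalues $\mu_j$. Call the cuts that form the thin cone *special*.

Let $Q\subset\mathbb R^{n'}$ be a centered cube whose covariance is $\beta^2$ times the identity, where $4\beta^2<\min\mu_j$. Let $\pi:\mathbb R^{n'}\to\mathbb R^n$ be a coordinate projection. For $\lambda\in[\frac12,2]$ put
$$D_{\varepsilon,\lambda}=\{(x+\varepsilon\pi t,\ t):\ x\in D,\ t\in\lambda Q\}.$$
For small $\varepsilon$ the branch persists in $D_{\varepsilon,\lambda}$. Let $\mathcal N(\varepsilon,\lambda)$ be the span of its special normals.

**Lemma 3.1.** *There is an integer $p$ with the following property. For each $\delta>0$ and all sufficiently small $\varepsilon>0$, we have $\bigcap_{l=1}^p\mathcal N(\varepsilon,\lambda_l)=\{0\}$ whenever $\lambda_1,\dots,\lambda_p\in[\frac12,2]$ are $\delta$-separated.*

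*Proof.* The cuts are $C^1$ in $(\varepsilon,\lambda)$. By the symmetry $(\varepsilon,t)\mapsto(-\varepsilon,-t)$, cut $j$ is $\langle v_j,x\rangle+\varepsilon\langle a_j,t\rangle\le h_j$ up to $o(\varepsilon)$.

In the cell that this cut divides, the centroid of the slice at $t$ is displaced by $\varepsilon C_jt+o(\varepsilon)$. Here $C_j$ is linear in $a_1,\dots,a_{j-1}$, with coefficients depending only on $D$. With $\omega=\beta^2\lambda^2$, the off-diagonal block of the covariance is $\varepsilon\omega(C_j+\pi)+o(\varepsilon)$. So the Euclidean normal of the cut is $(v_j,\varepsilon b_j)+o(\varepsilon)$, where
$$b_j=\frac{\omega}{\mu_j-\omega}(C_j+\pi)^Tv_j,\qquad a_j=b_j+\pi^Tv_j.$$

These are rational functions of $\lambda$. Induction on $j$ gives $b_j(0)=0$, $a_j(\infty)=0$ and $b_j(\infty)=-\pi^Tv_j$. The special $v_j$ are independent, so every nontrivial combination $\sum\gamma_jb_j$ over special cuts is nonconstant. These combinations have bounded degree. Hence, for some $p$, none of them takes the same value at $p$ points.

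Suppose there were a common unit vector along a sequence $\varepsilon\to0$. Its first component forces its coefficients in the $p$ bases to agree up to $o(\varepsilon)$. Divide its second component by $\varepsilon$ and pass to a subsequential limit. We obtain a nontrivial combination with the same value at $p$ distinct points, a contradiction. $\square$

Now consider the convex polytope
$$P=\{(z_1,\ z_2,\ \eta(z_1x+\varepsilon z_2\pi t),\ \eta z_2t):\ 0\le z_1\le1,\ 0\le z_2\le\lambda_0,\ x\in D,\ t\in Q\}.$$
It is a linear image of a product of two pyramids, with a vertex at $0$.

**Lemma 3.2.** *For suitable $\varepsilon$, $\eta$, $\lambda_0$ and eigenvector signs, the interior points of $P$ with $\liminf e(U_n(x))\ge d^{\,cd}$ cannot be covered by finitely many hyperplanes in any neighborhood of $0$. This holds however ties are broken.*

*Proof.* The marginal density of $(z_1,z_2)$ is proportional to $z_1^nz_2^{n'}$, and the other coordinates have conditional mean zero. So, as long as one of $z_1,z_2$ has the largest variance, each cell lies over a rectangle, and PCA splits the side with the larger variance.

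For small $\eta$, the branch following $0$ has rectangles $h([0,1]\times[0,\lambda])$ with $h\to0$. According as $\lambda$ is below or above a threshold near $1$, it is multiplied by $\frac{n+2}{n+1}$ or by $\frac{n'+1}{n'+2}$.

Thus $\log\lambda$ undergoes a rotation on an interval. The rotation is irrational: otherwise, comparing numerators and denominators would give $\frac{\log(n+2)}{\log(n+1)}=\frac{\log(n'+2)}{\log(n'+1)}$, contrary to strict monotonicity. So the values of $\lambda$ are dense in an interval.

From any one of these cells, we may follow the corner $h(1,\lambda)$ instead. Each side is then asymptotically halved when it is cut, and $2^j$ times its length after $j$ cuts has a positive limit. Take $\eta=\eta_02^{-j}$, and stop when both sides are a large fixed multiple of $h\eta$. As $j\to\infty$, the translated and rescaled cell tends to
$$[0,l_1]\times[0,\lambda l_2]\times D_{\varepsilon,\lambda}.$$

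Choose $\eta_0$ and a small closed interval $\Lambda$ of attained ratios so that, for $\lambda\in\Lambda$, the variances of the dyadic subintervals of these two sides differ from each other and from all the $\mu_j$. For small $\varepsilon$, this product has a finite strict branch consisting of the cuts of $D_{\varepsilon,\lambda}$ interleaved with halvings. For large $j$, so does the actual cell. Let $\mathcal N(\lambda)\subset\mathbb R^d$ be the span of its special normals.

Moments of polytopes are semialgebraic in their defining inequalities. The number of inequalities at the stopping time and the number of remaining cuts are fixed. So all the maps $\lambda\mapsto\mathcal N(\lambda)$, for the various $\varepsilon$ and $j$, belong to one semialgebraic family. In a semialgebraic family of functions of one variable, the number of points of non-analyticity is uniformly bounded [2]. Hence $\mathcal N$ is analytic on a closed interval $\Lambda'\subset\Lambda$ whose length is at least some $p\delta>0$, with $\delta$ independent of $\varepsilon$ and $j$.

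Choose $\varepsilon$ by Lemma 3.1 for this $\delta$, and then take $j$ large. Trivial intersection is an open condition, so no nonzero vector lies in all the $\mathcal N(\lambda)$ with $\lambda\in\Lambda'$. By analyticity, each nonzero vector lies in only finitely many of them. Finally choose $\lambda_0$ so that its orbit avoids the countably many ratios that cause a tie between the two sides.

Infinitely many distinct $\lambda\in\Lambda'$ occur along the branch following $0$. Each gives a relatively open piece $F_\lambda$ of a flat with normal space $\mathcal N(\lambda)$, consisting of apexes of a $2n^{-cn}$-thin cone. These pieces tend to $0$.

Their special cuts lie in disjoint subtrees, so we can choose the signs to assign every $F_\lambda$ to its thin side. By (3), all later cells of its points have eccentricity at least $d^{\,cd}$.

If finitely many hyperplanes cover $F_\lambda$, one of them contains it, and its normal lies in $\mathcal N(\lambda)$. Each hyperplane can do this for only finitely many $\lambda$. $\square$

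It remains to make $0$ an interior point.

**Lemma 3.3.** *There is a bounded connected open set $A\ni0$ that has $P$ as a cell on a finite strict branch.*

*Proof.* Let $H_1,\dots,H_q$ be the facet half-spaces of the cone of $P$ at $0$. Put $Q_j=H_1\cap\dots\cap H_j$, with $Q_0=\mathbb R^d$. Choose an open box $A_*\ni0$ with $A_*\cap\operatorname{int}Q_q=\operatorname{int}P$.

Starting from $A_q=\operatorname{int}P$, we construct bounded connected open sets $A_j$ with $A_*\cap\operatorname{int}Q_j\subset A_j\subset Q_j$, each having $P$ on a finite strict branch.

Given $A_j$, let $A'=A_j\cup(A_*\cap\operatorname{int}Q_{j-1})$. Let $\nu$ be the inner unit normal of $H_j$, and let $w$ be a unit vector in the relative interior of the corresponding facet of the cone. Choose $0<\rho<1$ with $w\pm\rho\nu\in\operatorname{int}Q_{j-1}$. Add to $A'$ two balls $B_\pm$ of fixed volume $M>|A'|/\rho^2$, centered at $R(w\pm\rho\nu)$, where $R$ is large. Let $\xi_\perp$ denote the component of $\xi$ orthogonal to $\nu$. We want the union to satisfy

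$$\int\langle\nu,\xi\rangle=0,\qquad\int\langle\nu,\xi\rangle\,\xi_\perp=0.\tag{11}$$

Let $m_1$ and $m_2$ be these integrals over $A'$. Then (11) holds exactly when $B_-$ has center $y-a\nu$, with $y\perp\nu$, where
$$a=\rho R+\frac{m_1}M,\qquad y=\frac{m_2+M\rho R^2w}{Ma}.$$
This moves $B_-$ by only $O(1)$ as $R\to\infty$.

For connectedness, join $B_-$ to $A_*$ by a thin tube in $\operatorname{int}Q_{j-1}\setminus H_j$, and join the two balls by a thin tube through $2Rw$. The solution above is nondegenerate. So, if the tubes are thin enough, Brouwer's theorem restores (11) after a further small move of $B_-$. Call the resulting set $A_{j-1}$.

Its covariance divided by $R^2$ tends to a multiple of
$$\rho^2\nu\nu^T+\frac{|A'|}{2M+|A'|}\,ww^T.$$
Together with (11), this shows that $H_j$ is a strict PCA half-space for large $R$.

The kept half consists of $A_j$, $B_+$ and part of the far tube. Its principal direction tends to that of $w+\rho\nu$, and its centroid lies a fixed fraction of the way to $B_+$. So the next cut is strict and leaves exactly $A_j$. Take $A=A_0$. $\square$

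Lemmas 3.2 and 3.3 prove Proposition 1.2, with $o=0$. A locally finite family of flat pieces of dimension $d-2$ is covered by finitely many hyperplanes near $o$, so the lower bound in (1) follows.

## 4 Proof of proposition 1.3

By [7, Lemma 2.2], any branch whose cells contain a point $x\in A$ shrinks to $x$. By König's lemma, at some level all the cells containing $x$ lie in $A$. So the maximal cells contained in $A$ are convex polytopes and form a locally finite family. Following [7], take the exceptional set to be the union of their $(d-2)$-dimensional faces.

Let $K$ be a sufficiently small cell at a nonexceptional point. All its facets come from cuts of convex cells, except possibly the oldest.

Let $r$ be the inradius of $K$, let $x_0$ be the center of an inscribed ball, and put $\rho=r/\operatorname{diam}K$. By optimality and Carathéodory's theorem, at most $d+1$ facets touching the ball have inner unit normals with $\sum a_j\nu_j=0$, where $a_j>0$ and $\sum a_j=1$. Order these facets from oldest to newest, and let $\ell_j$ be the signed distance to facet $j$. Put
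$$F_j=\sum_{l\le j}a_l\ell_l,\qquad T_j=\sum_{l\ge j}a_l.$$
Then $F_j(x_0)\le r$ and $|\nabla F_j|\le T_{j+1}$.

Suppose facet $j$ was made by cutting a convex cell whose largest standard deviation is $s$. By (2), the kept half contains a point $y$ with $\ell_j(y)\ge s$. Both $|y-x_0|$ and $\operatorname{diam}K$ are at most $2(d+1)s$. The older $\ell_l$ are nonnegative at $y$, so
$$a_js\le F_j(y)\le r+2(d+1)s\,T_{j+1}.$$
Hence $a_j\le2(d+1)(\rho+T_{j+1})$. The oldest facet satisfies this bound in any case, since $a_1=|\nabla F_1|\le T_2$.

Therefore $T_j+\rho\le(2d+3)(T_{j+1}+\rho)$ for all $j$, which gives $1\le(2d+3)^{d+1}\rho$. By (2), every standard deviation of $K$ is at least $r/(d+1)$. So
$$e(K)\le(d+1)^2\rho^{-2}\le(2d+3)^{2d+4}.\qquad\square$$

## 5 Conclusions and further work

For iterated PCA with isolated exceptional pieces of dimension $d-2$, the best eccentricity constant is $\exp(\Theta(d\log d))$. Only the constant in the exponent can be improved. Several questions remain:

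1. Does $\log c_{PCA}(d)/(d\log d)$ converge, and is the upper value $2$ correct?
2. Is there a polynomial bound if an arbitrary null set may be discarded?
3. Is the corresponding constant for iterated 2-means also $d^{\Theta(d)}$?
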